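# The Effect of Vanishing Arcs on the Agreement Rate of Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time belief evolution, an arc is persistent if its weight has infinite $\mathscr L_1$ norm, and vanishing otherwise. Under arc balance, the persistent arcs decide whether agreement is reached. This paper asks whether they also decide its exponential rate, and answers the question for every underlying digraph and every quasi-strongly connected persistent graph. A reachability test identifies certain vanishing arcs as *inert*. If all are inert, then under arc balance their removal changes the worst-case disagreement by at most a constant factor. If one is not, then for suitable arc-balanced persistent weights that arc alone, with arbitrarily small total weight, lowers the rate by an arbitrarily large factor. If the persistent graph is strongly connected and is not a bidirectional path, every vanishing arc can lower or raise the rate in this way. On these graphs we also treat independent, uniformly distributed persistent weights with a sufficiently wide range. Almost surely, vanishing arcs cannot lower the rate, and they can raise it with knowledge of future weights but not without.

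**Keywords:** Consensus, Persistent Graphs, Vanishing Arcs, Lyapunov Exponents

## 1 Introduction

In the averaging models that descend from DeGroot [2], individuals move their beliefs toward those of their neighbors. Some of these influences last, while others fade. Shi and Johansson [1] separated the two kinds by calling an arc persistent when its weight has an infinite integral. For continuous-time evolution with mutually comparable persistent weights, they proved that global agreement holds exactly when the persistent graph has a center. They also characterized uniform exponential agreement through the persistent arcs alone.

Related criteria hold under cut balance [3], slowly diverging reciprocity [5] and balance over time windows [6]. Summable changes of the weights are known to preserve ergodicity [4]. Explicit convergence estimates are given in [1, 5, 6] and, more recently, in [7, 8]. These results give guarantees for a class of weights. They do not compare the actual speed of a network with its speed after the vanishing arcs are removed.

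This leaves a natural question. Can an arc whose total weight over all time is tiny change the exponential rate of agreement, and if so, which arcs can?

For general linear systems, small perturbations can move Lyapunov exponents, as shown by Perron [9], Millionshchikov [10], and Bochi and Viana [11]. The general constructions use freely chosen perturbation directions. A vanishing arc supplies only nonnegative multiples of one rank-one matrix, and the unperturbed system must be a Laplacian on a prescribed graph. To our knowledge, the question has not been studied under these constraints.

We give a necessary and sufficient graph condition for the rate to be independent of the vanishing arcs, assuming arc balance and a quasi-strongly connected persistent graph. If vanishing arcs may occur anywhere outside that graph, only three kinds of persistent graph qualify: complete graphs, bidirectional paths, and a single leader with strongly connected followers. We then show that acceleration also occurs for almost every realization of a simple random model, provided the vanishing weight may depend on the future.

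Section 2 states the problem. Sections 3 and 4 treat deterministic and random persistent weights. Sections 5 and 6 contain discussions and conclusions.

## 2 Problem Definition

Let $\mathcal G_*=(\mathcal V,\mathcal E_*)$ be a simple digraph on $n\ge2$ nodes. Each arc $(j,i)$ has a locally integrable weight $W_{ij}(t)\ge0$, and the beliefs obey

$$\dot x_i=\sum_{j:(j,i)\in\mathcal E_*}W_{ij}(t)(x_j-x_i).\tag{1}$$

An arc is *persistent* if $\int_0^\infty W_{ij}=\infty$, and *vanishing* otherwise. The persistent arcs form the graph $\mathcal G^p=(\mathcal V,\mathcal E^p)$. We fix both graphs and let the weights vary subject to this classification.

Paths and reachability always refer to $\mathcal G^p$. Let $\mathrm{De}(k)$ be the set of nodes reachable from $k$, and $\mathrm{An}(k)$ the set of nodes from which $k$ is reachable. Both contain $k$. A *center* is a node $r$ with $\mathrm{De}(r)=\mathcal V$. Throughout the paper, **$\mathcal G^p$ is quasi-strongly connected**, meaning that its set $\mathcal R$ of centers is nonempty. The other nodes are *followers*. The set $\mathcal R$ is strongly connected, and no persistent arc enters it from a follower.

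Let $W^p$ be obtained from $W$ by setting the vanishing weights to zero. Write $\Phi(t,s)$ and $\Phi^p(t,s)$ for the corresponding transition matrices, which are stochastic and invertible. The disagreement $\mathcal H(x)=\max_i x_i-\min_i x_i$ is a norm on $Q=\mathbb R^n/\mathbb R\mathbf 1$. We denote this norm and its operator norm by $\|\cdot\|$. Stochastic matrices have norm at most one, and the functionals on $Q$ are the row vectors with zero sum.

If $\theta(t)$ is the sum of the vanishing weights, variation of constants gives

$$\|\Phi(t,s)-\Phi^p(t,s)\|\le C\int_s^t\theta .\tag{2}$$

**Definition 1.** Put $h(t)=\|\Phi(t,0)\|$ and $h^p(t)=\|\Phi^p(t,0)\|$. The *agreement rate* is

$$\rho(W)=\liminf_{t\to\infty}\,-\frac1t\log h(t).$$

Thus $\rho(W)$ is the supremum of the numbers $\lambda$ for which a bound $\mathcal H(x(t))\le Ce^{-\lambda t}\mathcal H(x(0))$ holds. By invertibility, changing the weights on a bounded interval does not affect it.

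**Definition 2.** (a) $\mathcal R$ is a *line* if its nodes can be listed as $r_1,\dots,r_q$, $q\ge1$, so that the persistent arcs within $\mathcal R$ are exactly $(r_a,r_{a+1})$ and $(r_{a+1},r_a)$ for $1\le a<q$.

(b) A *gate* of a follower $k$ is a center with a path to $k$ whose other nodes are all followers. The nonempty set of gates of $k$ is denoted $\Gamma(k)$.

(c) If $\mathcal R$ is not a line, every node is *mixed*. If $\mathcal R$ is a line, the mixed nodes are the followers $k$ for which $\Gamma(k)$ is neither $\{r_1\}$ nor $\{r_q\}$.

**Definition 3.** A vanishing arc $(j,i)$ is *inert* if both of the following hold.

- **I1.** No mixed node is reachable from $i$.
- **I2.** Either $i$ is reachable from $j$, or $i$ is the only center and every follower is reachable from $j$.

For the persistent path $1\to2\to3$, the arcs $(1,3)$ and $(2,1)$ are inert, while $(3,1)$ and $(3,2)$ are not. For a persistent directed triangle, no vanishing arc is inert.

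## 3 Deterministic Belief Evolution

We use the balance assumption of [1].

**A1** *(Arc Balance)* There is $A\ge1$ such that $W_{ij}(t)\le AW_{kl}(t)$ for all $(j,i),(l,k)\in\mathcal E^p$ and $t\ge0$.

Call the weights *uniform* if they are bounded, piecewise constant and satisfy A1, and there are $a,T>0$ with $\int_t^{t+T}W_{kl}\ge a$ for all $t$ and all persistent arcs. For such weights, both $W$ and $W^p$ achieve global $\epsilon$-agreement in the sense of [1]. Say that $W$ is *$\delta$-supported on $(j,i)$* if $\int_0^\infty W_{ij}\le\delta$ and every other vanishing weight is zero.

**Theorem 1.** *The equality $\rho(W)=\rho(W^p)$ holds for all weights satisfying A1 if and only if every vanishing arc is inert. More precisely:*

*(a) If every vanishing arc is inert and A1 holds, there is $C=C(W)$ such that*

$$C^{-1}h^p(t)\le h(t)\le Ch^p(t),\qquad t\ge0 .$$

*(b) If a vanishing arc $(j,i)$ is not inert, then for every $\delta>0$ there are uniform weights, $\delta$-supported on $(j,i)$, with $\rho(W^p)\ge1$ and $\rho(W)\le\delta$.*

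**Theorem 2.** *Suppose a vanishing arc $(j,i)$ violates I1.*

*(a) For every $\delta>0$ there are uniform weights, $\delta$-supported on $(j,i)$, with $\rho(W^p)\le\delta$ and $\rho(W)\ge1$.*

*(b) If $\mathcal G^p$ is also strongly connected, the weights in part (a) and in Theorem 1(b) can be chosen so that the upper bound $\delta$ holds with $\limsup$ in place of $\liminf$.*

**Corollary 1.** *Let $\mathcal G_*$ be complete. Then $\rho(W)=\rho(W^p)$ for all weights satisfying A1 if and only if $\mathcal G^p$ is complete, is a bidirectional path, or has a single center and strongly connected followers.*

*Proof.* If $\mathcal R$ is not a line, no arc satisfies I1, so there must be no vanishing arcs. If $\mathcal R$ is a line with $q\ge2$, an arc from a follower to a center violates I2, while without followers all vanishing arcs are inert. If $q=1$, no node is mixed, and I2 holds for all vanishing arcs exactly when every follower reaches every other follower. $\square$

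**Remark 1.** The balance constant in our examples depends on $\delta$. Once an example is fixed, however, its vanishing weight can be deleted on any bounded interval. The same persistent weights therefore give the same two rates with arbitrarily small total vanishing weight.

### 3.1 Sufficiency

We prove Theorem 1(a). We may assume that a vanishing arc exists, so $\mathcal R$ is a line by I1.

*Step 1: removing the mixed nodes.* Suppose that mixed nodes exist. Let $S$ be the set of nodes from which a mixed node is reachable, and let $U$ be the set of unmixed nodes. Then $S\cup U=\mathcal V$ and $\mathcal R\subseteq S\cap U$.

No persistent arc enters $S$ from outside, and by I1 no vanishing arc ends in $S$. Hence the beliefs on $S$ evolve autonomously, and identically under $W$ and $W^p$.

If a follower $l$ reaches a follower $k$, then $\Gamma(l)\subseteq\Gamma(k)$. Every ancestor of an unmixed node is therefore unmixed. Mixed nodes exist only when $q\ge2$, so I2 shows that the beliefs on $U$ also evolve autonomously.

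Since $S$ and $U$ overlap, the contraction factors of these subsystems satisfy

$$\max(h_S,h_U)\le h\le h_S+h_U,$$

and likewise for $W^p$. It suffices to treat $U$. We thus assume that no node is mixed.

*Step 2: positive coordinates.* Put $y_a=x_{r_{a+1}}-x_{r_a}$ for $1\le a<q$. For a follower $k$, put $z_k=x_k-x_{r_q}$ if $\Gamma(k)=\{r_q\}$, and $z_k=x_{r_1}-x_k$ otherwise. These are coordinates on $Q$. Under $W^p$,

$$\dot y_a=W_{r_ar_{a-1}}y_{a-1}+W_{r_{a+1}r_{a+2}}y_{a+1}-(W_{r_ar_{a+1}}+W_{r_{a+1}r_a})y_a ,$$

and, when $\Gamma(k)=\{r_q\}$,

$$\dot z_k=\sum_{l\notin\mathcal R}W^p_{kl}(z_l-z_k)-W^p_{kr_q}z_k+W_{r_qr_{q-1}}y_{q-1}.$$

Terms with indices out of range are omitted. The other followers obey the mirror equation, with last term $W_{r_1r_2}y_1$.

Each off-diagonal coefficient is either identically zero or a persistent weight. Let $J$ be the zero-one matrix marking the latter positions. Say that a coordinate $\beta$ *feeds* a coordinate $\alpha$ if $(e^J)_{\alpha\beta}>0$. Each $y_a$ feeds all coordinates, while $z_l$ feeds exactly those $z_k$ with $k\in\mathrm{De}(l)$. The matrices supported on this reflexive and transitive relation form an algebra $\mathfrak A$.

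An inert arc $(j,i)$ adds a matrix in $\mathfrak A$ to the generator. There are three cases.

- If $i$ is a follower, only $\dot z_i$ changes. The added term involves $z_i$, the $y_a$, and $z_j$ if $j$ is a follower. All of these feed $z_i$, by I2.
- If $i$ is a center and $q\ge2$, then $j$ is a center. The added terms involve only the $y_a$.
- If $i$ is the only center, the added terms involve only $z_j$, which feeds all coordinates by I2.

*Step 3: comparison.* Fix one persistent weight $W_0$, and choose times $t_m$ with $t_0=0$ and $\int_0^{t_m}W_0=m$. Let $P_m$ and $\tilde P_m$ represent $\Phi^p(t_{m+1},t_m)$ and $\Phi(t_{m+1},t_m)$ in the new coordinates. Both lie in $\mathfrak A$.

By A1, the persistent generator is entrywise at least $W_0(t)(A^{-1}J-nAI)$. The comparison principle for systems with nonnegative off-diagonal coefficients gives

$$P_m\ge e^{-nA}e^{J/A}.$$

Every entry allowed in $\mathfrak A$ is thus bounded below in $P_m$, uniformly in $m$. With $\theta_m=\int_{t_m}^{t_{m+1}}\theta$, estimate (2) yields

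$$(1-C\theta_m)P_m\le\tilde P_m\le(1+C\theta_m)P_m .$$

Since $\sum\theta_m<\infty$, the products of the $P_m$ and of the $\tilde P_m$, started at a sufficiently large index, are entrywise within a fixed factor of each other. The omitted initial factors are invertible, so $h(t_m)$ and $h^p(t_m)$ are within a fixed factor too.

Finally, $P_m\ge e^{-nA}I$ gives $h^p(t_{m+1})\ge c\,h^p(t_m)$ with $c>0$. Both $h$ and $h^p$ are nonincreasing, so the comparison extends to all $t$. $\square$

### 3.2 Preliminaries for the Constructions

For $w\in\mathbb R^{\mathcal E^p}$, let $(L(w)x)_k=\sum_l w_{kl}(x_k-x_l)$. Write $w>0$ if every entry is positive. Let $\mathcal S$ be the set of nonempty finite products of matrices $e^{-L(w)}$ with $w>0$. Each factor is realized by holding the persistent weights constant for one time unit.

The set $\mathcal S$ is path connected. Indeed, two products can be given the same number of factors by splitting factors, after which their weights can be interpolated linearly.

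Let $C_{kl}$ be the matrix that replaces $x_k$ by $x_l$, and put $E_{kl}(\sigma)=(1-\sigma)I+\sigma C_{kl}$. For $0\le\sigma<1$, this is the transition matrix of the arc $(l,k)$ acting alone with total weight $-\log(1-\sigma)$. If that arc is persistent, then $E_{kl}(\sigma)$ lies in the closure of $\mathcal S$ for $0\le\sigma\le1$. For a row vector $\varphi$ and a column vector $y$,

$$\varphi E_{kl}(\sigma)y=\varphi y+\sigma\varphi_k(y_l-y_k).\tag{3}$$

Unit row vectors are written $\mathbf e_k$. For $K\ge2$, a *$K$-mode* is a triple $(w,u,v)$, where $w>0$, $u\in Q$ and $v$ is a functional on $Q$, such that $vu=1$ and

$$e^{-tL(w)}=e^{-t}uv+O(e^{-Kt})\quad\text{on }Q,\qquad t\ge0.\tag{4}$$

**Lemma 1.** *Let $b$ be a center and $a\ne b$. There is a set $D\subseteq\mathrm{De}(a)$ with $a\in D$ and $b\notin D$ having the following property. For every $K$, there are $K$-modes with $u$ arbitrarily close to $\mathbf 1_D$ and $v$ arbitrarily close to $\mathbf e_a-\mathbf e_b$. Moreover, $u$ has a representative supported on $\mathrm{De}(a)$, and $v$ is supported on $\mathrm{An}(a)$.*

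*Proof.* Take a directed spanning tree rooted at $b$, delete its arc into $a$, and let $D$ be the subtree of $a$. Give the remaining tree arcs weight $1$ and all other persistent arcs weight $\varepsilon$.

At $\varepsilon=0$, the Laplacian on $Q$ has the simple eigenvalue $0$, with right and left eigenvectors $\mathbf 1_D$ and $\mathbf e_a-\mathbf e_b$. Its other eigenvalues equal $1$. For small $\varepsilon>0$, it has a simple real eigenvalue $\lambda_\varepsilon\to0$, and the others have real part greater than $1/2$. Also $\lambda_\varepsilon>0$, because $\mathcal G^p$ has a center. Dividing the weights by $\lambda_\varepsilon$ gives (4).

We obtain $u$ and $v$ by applying the spectral projection to the two limiting eigenvectors and normalizing. This projection is a polynomial in the Laplacian. Every $L(w)$ preserves the column vectors supported on $\mathrm{De}(a)$ and the zero-sum row vectors supported on $\mathrm{An}(a)$, which proves the support claims. $\square$

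**Lemma 2.** *Let $k$ be mixed. There are distinct centers $a,b$ with $b\ne k$, and matrices $P_\pm$ in the closure of $\mathcal S$, such that*

$$(\mathbf e_k-\mathbf e_b)P_\pm=\pm(\mathbf e_a-\mathbf e_b).$$

*If $\mathcal G^p$ is strongly connected, some mixed node $k$ admits $a=k$.*

*Proof.* Regard the two unit vectors as tokens. Right multiplication by $C_{lm}$, where $(m,l)$ is persistent, moves a token from $l$ to $m$ and leaves tokens elsewhere in place. It suffices to move the tokens, without collision, from $(k,b)$ to each of $(a,b)$ and $(b,a)$.

Suppose first that $\mathcal R$ is a line, and take $(a,b)=(r_1,r_q)$. The node $k$ has a gate other than $r_q$. Move the first token to that gate and then to $r_1$, reaching $(a,b)$. The node $k$ also has a gate other than $r_1$. To reach $(b,a)$ instead, move the second token to $r_1$, and then move the first through that gate to $r_q$.

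Now suppose that $\mathcal R$ is not a line. We find two centers $a,b$ at which tokens can be exchanged. If $\mathcal R$ contains a directed cycle of length $m\ge3$, list it as $c_0,\dots,c_{m-1}$ in the direction of token motion. Tokens at $c_0,c_1$ are exchanged by moving the second to $c_{m-1}$, the first to $c_1$, and the second to $c_0$.

If there is no such cycle, strong connectivity forces $\mathcal R$ to be a bidirectional tree. Some node $c$ then has three neighbors $a,b,d$. The moves $a\to c\to d$, then $b\to c\to a$, then $d\to c\to b$ perform the exchange.

In either case, take a shortest path from $\{a,b\}$ to $k$. After renaming, it starts at $a$ and avoids $b$. Moving backward along it brings $(k,b)$ to $(a,b)$, where the tokens can be exchanged. In the strongly connected case we may take $k=a$. $\square$

**Lemma 3.** *(a) If $\varphi_k\ne0$, there are $g\in\mathcal S$ arbitrarily close to $I$ such that $\varphi g$ is nonzero at every node of $\mathrm{An}(k)$.*

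*(b) If $y\in\mathbb R^n$ is not constant on $\mathcal R$, there are $g_0\in\mathcal S$ and $w_0>0$, arbitrarily close to $I$ and $0$, such that $w\mapsto e^{-L(w)}g_0y$ has surjective derivative at $w_0$.*

*Proof.* (a) If $\varphi$ vanishes somewhere on $\mathrm{An}(k)$, there is a persistent arc $(l,m)$ within that set with $\varphi_l=0\ne\varphi_m$. Multiplication by $E_{ml}(\sigma)$, for small $\sigma>0$, strictly enlarges the support. Repeat this step, and approximate the resulting product by an element of $\mathcal S$.

(b) Suppose a level set of $y$ contains at least two nodes. Some center lies outside it, so a persistent arc $(l,m)$ enters it. Applying $E_{ml}(\sigma)$ with small $\sigma>0$ increases the number of distinct entries. Repeating and approximating gives $g_0$ such that all entries of $g_0y$ differ.

Since $|\mathcal R|\ge2$, every node has an incoming persistent arc. The derivative at zero, $w\mapsto-L(w)g_0y$, is therefore onto $\mathbb R^n$. Surjectivity persists at small $w_0>0$. $\square$

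The next lemma produces an exact cancellation that a prescribed vanishing arc can create or destroy.

**Lemma 4.** *Suppose $(j,i)$ violates I1, and let $K\ge2$. There are $K$-modes $(w_1,u_1,v_1)$ and $(w_2,u_2,v_2)$, a number $\beta\ne0$, a matrix $g\in\mathcal S$, and matrices $B(s)\in\mathcal S$ for $|s|\le s_0$, where $s_0>0$, such that*

$$v_2\,g\,E_{ij}(\sigma)\,B(s)\,u_1=s+\beta\sigma .\tag{5}$$

*The matrices $B(s)$ have a fixed number of factors, whose weights depend continuously on $s$. If $\mathcal G^p$ is strongly connected, the two modes can be taken equal.*

*Proof.* Choose a mixed node $k\in\mathrm{De}(i)$ and apply Lemma 2. Apply Lemma 1 to $(a,b)$ for the first mode and to $(k,b)$ for the second. In the strongly connected case, take $k=a$ and use the same mode twice. The numbers $v_2P_\pm u_1$ can be made close to $\pm1$, so there are $g_\pm\in\mathcal S$ with $\pm v_2g_\pm u_1>0$.

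Apply Lemma 3 to $v_2$ and to a representative of $u_1$. Put

$$\varphi=v_2g,\qquad y_1=e^{-L(w_0)}g_0u_1 .$$

We choose $g,g_0,w_0$ close enough to $I,I,0$ that $\pm\varphi g_\pm y_1>0$. Since $\mathcal S$ is path connected, some $g_1\in\mathcal S$ satisfies $\varphi g_1y_1=0$. The map $w\mapsto g_1e^{-L(w)}g_0u_1$ has a smooth right inverse, with positive values, on a neighborhood of $g_1y_1$.

Because $k$ is mixed, $\mathrm{An}(k)$ has at least three nodes. It also contains $i$. Hence $\varphi_i\ne0$, and $\varphi$ is linearly independent of $\mathbf e_j-\mathbf e_i$. Choose $y^*$ in the above neighborhood with $\varphi y^*=0$ and $y^*_j\ne y^*_i$. Choose $d$ with $\varphi d=1$ and $d_j=d_i$.

For small $|s|$, the right inverse gives $B(s)$ with $B(s)u_1=y^*+sd$. Now (3) gives (5), with $\beta=\varphi_i(y^*_j-y^*_i)$. $\square$

### 3.3 Necessity and Acceleration

We prove Theorems 1(b) and 2(a) together. Choose $N\ge1$ with $3/(N+1)\le\delta$, and put $K=N+1$.

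*Step 1: connectors.* A *pulse* of size $\sigma$ is a unit interval on which $W_{ij}=-\log(1-\sigma)$ and all other weights are zero. For every small $\sigma>0$ we build a finite stretch of weights containing one pulse, called a *connector*. Its transition matrices under $W$ and $W^p$ will be, in a specified order, matrices $Y$ and $Z$ with

$$v_2Zu_1=0,\qquad |v_2Yu_1|=|\beta|\sigma .\tag{6}$$

The two $K$-modes and $\beta\ne0$ do not depend on $\sigma$. Call the system with matrix $Z$ *blocked*, and the other *unblocked*.

Suppose I1 fails. Use Lemma 4, and run the factors of $B(s)$, the pulse, and the factors of $g$, in that order. By (5), the choice $s=0$ makes $W^p$ blocked, and the choice $s=-\beta\sigma$ makes $W$ blocked.

Suppose instead that I2 fails. Then $j$ is a follower and $i\notin\mathrm{De}(j)$. If $i$ is the only center, put $b=i$ and choose a follower $k\notin\mathrm{De}(j)$. Otherwise put $k=i$ and choose a center $b\ne i$. Apply Lemma 1 to $(j,b)$ and $(k,b)$ to obtain the two modes.

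The sets $\mathrm{De}(j)$ and $\mathrm{An}(k)$ are disjoint, so $v_2u_1=0$. Moreover,

$$\beta=(v_2)_i\big((u_1)_j-(u_1)_i\big)$$

is close to $1$ or $-1$. By (3), the pulse alone is a connector for which $W^p$ is blocked.

In all cases the connector has fixed duration. Outside the pulse, its persistent weights lie in a compact subset of $(0,\infty)$ independent of $\sigma$.

*Step 2: the weights.* Put $\sigma_m=\sigma_0/m^2$, with $\sigma_0>0$ small enough that the connectors exist and $-\sum_m\log(1-\sigma_m)\le\delta$. Stage $m$ consists of:

1. the weights $w_1$ for a time $T_m\ge m$;
2. a connector of size $\sigma_m$;
3. the weights $w_2/N$ for a time $NT_m$.

These weights are uniform and $\delta$-supported on $(j,i)$.

*Step 3: the blocked system.* Write $T=T_m$. At time $\tau\le NT$ into the third part, the transition matrix from the start of the stage is

$$\big(e^{-\tau/N}u_2v_2+O(e^{-K\tau/N})\big)\,Z\,\big(e^{-T}u_1v_1+O(e^{-KT})\big).$$

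The leading term vanishes by (6). The norm is therefore

$$O\big(e^{-KT}+e^{-T-K\tau/N}\big)=O\big(e^{-T-\tau}\big).$$

Together with (4) and the fixed duration of the connector, this bounds the norm after any elapsed time $t'$ in a stage by $Ce^{-t'}$, with $C$ independent of $m$. Thus at a time $t$ in stage $m$, the contraction factor from time zero is at most $C^me^{-t}$. Since $m=O(\sqrt t)$, the blocked rate is at least $1$.

*Step 4: the unblocked system.* Its matrix over the whole stage is

$$e^{-2T}\big((v_2Yu_1)u_2v_1+o(1)\big),\qquad T\to\infty.$$

The leading coefficient is nonzero, and the matrix of the earlier stages is fixed and invertible. For large $T$, the contraction factor from time zero is therefore at least $c_me^{-2T}$, with $c_m>0$. The stage ends at time $(N+1)T+O_m(1)$.

Choose each $T_m$ in turn so large that the quotient in Definition 1 is at most $3/(N+1)$ at the end of stage $m$. The unblocked rate is then at most $\delta$. $\square$

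### 3.4 Proof of Theorem 2(b)

Use the connectors from Lemma 4 with a single $K$-mode $(w,u,v)$. Stage $m$ now consists of the weights $w$ for time $m$, followed by a connector of size $\sigma_m=\sigma_0/m^2$.

In the blocked system, stages $m$ and $m+1$ together have norm $O(e^{-(K+1)m})$, by (4) and (6). Their duration is $2m+O(1)$. Hence the blocked rate is at least $(K+1)/2$.

In the unblocked system, let $x^{(m)}\in Q$ be the state at the start of stage $m$. By invertibility, we may prescribe $x^{(m_0)}=u$ for a large $m_0$. Put $c=|\beta|/(4\|u\|)$. We claim that

$$|vx^{(m)}|\ge c\,\sigma_{m-1}\|x^{(m)}\|,\qquad m\ge m_0.\tag{7}$$

This holds at $m_0$. If it holds at $m$, then (4) gives

$$x^{(m+1)}=e^{-m}(vx^{(m)})(Y_mu+\eta_m),\qquad \|\eta_m\|=O\big(e^{-(K-1)m}/\sigma_{m-1}\big)=o(\sigma_m).$$

For $m_0$ sufficiently large, it follows that

$$|vx^{(m+1)}|\ge\tfrac12|\beta|\sigma_me^{-m}|vx^{(m)}|,\qquad \|x^{(m+1)}\|\le2\|u\|e^{-m}|vx^{(m)}|.$$

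These inequalities prove (7) at $m+1$. They also give

$$\log|vx^{(m)}|\ge-m^2/2-O(m\log m).$$

Stage $m$ starts at time $m^2/2+O(m)$. The upper limit of the quotient in Definition 1 is therefore at most $1$ for the unblocked system.

Finally, take $K$ so large that $\kappa=2/(K+1)\le\delta$, and replace $W(t)$ by $\kappa W(\kappa t)$. This multiplies the rates by $\kappa$ and preserves the $\mathscr L_1$ norms. $\square$

## 4 Random Belief Evolution

The persistent weights in Section 3 were tuned to produce an exact cancellation. We now choose them at random.

**A2** *(Random Weights)* The persistent weights are constant on each interval $[m,m+1)$. Their values are independent over arcs and intervals, and uniformly distributed on $[1/M,M]$.

Then A1 holds with $A=M^2$. Let $-\rho_1\ge-\rho_2\ge\cdots$ be the Lyapunov exponents of $\Phi^p$ on $Q$, counted with multiplicity. Thus $\rho(W^p)=\rho_1$ almost surely. Call the vanishing weights *causal* if, for every integer $m$, their restriction to $[0,m)$ is a measurable function of the persistent weights on $[0,m)$.

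**Theorem 3.** *Suppose $\mathcal G^p$ is strongly connected and is not a bidirectional path, and let $(j,i)$ be a vanishing arc. There is $M_0$ such that, under A2 with $M\ge M_0$, we have $\rho_1<\rho_2$ and the following statements hold.*

*(a) Almost surely, $\rho(W)\ge\rho_1$ for every choice of vanishing weights.*

*(b) For every causal choice of vanishing weights, $\rho(W)=\rho_1$ almost surely.*

*(c) Almost surely, for every $\delta>0$ the vanishing weights can be chosen so that $W$ is $\delta$-supported on $(j,i)$ and*

$$\rho(W)\ge\frac{\rho_1+\rho_2}{2}-\delta .$$

### 4.1 Preliminaries

Apply Lemma 4 with $K=2$ and a single mode $(w,u,v)$. Choose $M_0$ so that the entries of $w$, and all weights occurring in $g$ and $B(s)$, lie in $(1/M_0,M_0)$.

The law of $\Phi^p(1,0)$ has compact support in $GL(Q)$. This support contains $e^{-L(w)}$, which has a simple dominant eigenvalue.

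The support is also *strongly irreducible*: it preserves no finite union of nonzero proper subspaces. Such a union is an algebraic set. By analyticity it would be preserved by $e^{-L(w')}$ for every $w'$, and hence by $\mathcal S$. But the $\mathcal S$-orbit of every nonzero vector contains an open set, by Lemma 3(b).

Extend the random weights to negative times. We use the following standard facts about independent, identically distributed matrix products with these properties.

**F1** *(simplicity and uniform growth [13, 14]).* We have $\rho_1<\rho_2$. As $\ell\to\infty$, both $\ell^{-1}\mathbb E\log\|\Phi^p(\ell,0)\|$ and $\ell^{-1}\mathbb E\log\|\Phi^p(\ell,0)x\|$ tend to $-\rho_1$, the latter uniformly over $\|x\|=1$.

**F2** *(Oseledets splitting [12]).* There are unit vectors $\xi_m$, determined by the weights before time $m$, and unit functionals $\zeta_m$, determined by the weights after time $m$. The families $\mathbb R\xi_m$ and $\ker\zeta_m$ are each invariant under $\Phi^p$. Almost surely, $|\zeta_m\xi_m|\ge e^{-o(m)}$ and, uniformly in $0\le l\le m$,

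$$\|\Phi^p(m,l)\|\le e^{-\rho_1(m-l)+o(m)},\qquad \big\|\Phi^p(m,l)|_{\ker\zeta_l}\big\|\le e^{-\rho_2(m-l)+o(m)}.$$

**F3** *(Guivarc'h's regularity theorem [14], for the matrices and their transposes).* There are $C,\alpha>0$ such that

$$\mathbb P(|v\xi_m|\le\eta)+\mathbb P(|\zeta_mu|\le\eta)\le C\eta^\alpha,\qquad\eta>0 .$$

### 4.2 Proof of Theorem 3

*Part (a).* Fix an integer $\ell$. Let $X_m$ and $\tilde X_m$ be the transition matrices over $[m\ell,(m+1)\ell]$ under $W^p$ and $W$. The $X_m$ lie in a compact subset of $GL(Q)$, and $\|\tilde X_m-X_m\|\to0$ by (2). Hence

$$\log\|\tilde X_mx\|-\log\|X_mx\|\to0\quad\text{uniformly in }x\ne0.\tag{8}$$

Submultiplicativity and the strong law of large numbers give

$$\rho(W)\ge-\ell^{-1}\mathbb E\log\|X_0\|.$$

The exceptional event does not depend on the vanishing weights. Let $\ell\to\infty$ and use F1.

*Part (b).* Fix $x(0)\ne0$ in $Q$. By causality, $x(m\ell)$ is determined by the weights before time $m\ell$, of which $X_m$ is independent. The variables

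$$\log\frac{\|X_mx(m\ell)\|}{\|x(m\ell)\|}$$

are bounded. By F1, their conditional means are at least $-\ell(\rho_1+\varepsilon_\ell)$, where $\varepsilon_\ell\to0$. The strong law for bounded martingale differences, together with (8), gives $\rho(W)\le\rho_1+\varepsilon_\ell$ almost surely. Let $\ell\to\infty$ and use (a).

*Part (c).* Fix $\gamma>0$, and put $t_\nu=\lfloor(1+\gamma)^\nu\rfloor$, $\sigma_\nu=\nu^{-2}$ and $\eta_\nu=\nu^{-2/\alpha}$. We insert one short pulse in each window $[t_\nu,t_{\nu+1}]$ with $\nu$ large.

*Step 1: a sensitive pattern.* Let $T=\lceil C_1\log\nu\rceil$ and

$$\Pi(\sigma)=e^{-TL(w)}\,g\,E_{ij}(\sigma)\,B(-\beta\sigma_\nu/2)\,e^{-TL(w)} .$$

By (4) and (5),

$$\Pi(\sigma)=e^{-2T}\big(\beta(\sigma-\sigma_\nu/2)\,uv+O(e^{-T})\big).$$

Suppose that $\xi$ and $\zeta$ have unit norm and

$$|v\xi|\ge\eta_\nu,\qquad|\zeta u|\ge\eta_\nu.\tag{9}$$

For $C_1$ large, the numbers $\zeta\Pi(0)\xi$ and $\zeta\Pi(\sigma_\nu)\xi$ have opposite signs, and their moduli are at least a fixed negative power of $\nu$.

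The persistent factors of $\Pi$ prescribe weights on $O(\log\nu)$ unit intervals. Say that a time slot of this length *matches* if all its random weights are within $\nu^{-C_2}$ of the prescribed ones. Using the weights of a matching slot changes $\Pi$ by $O(\nu^{-C_2}\log\nu)$. For $C_2$ large, both signs are preserved. By A2, the matching probability satisfies

$$\pi_\nu\ge\exp(-C\log^2\nu).$$

*Step 2: finding the pattern.* Starting at an integer nearest the midpoint of the window, take $\lceil2\log\nu/\pi_\nu\rceil$ consecutive disjoint slots. Their total length is $o(t_\nu)$, and the probability that none matches is at most $\nu^{-2}$.

For a slot $[l,l']$, the matching event is independent of $(\xi_l,\zeta_{l'})$. By F3 and a union bound, the probability that this pair violates (9) for some matching slot is $O(\nu^{-2}\log\nu)$. By the Borel–Cantelli lemma, almost surely every late window contains a matching slot whose pair satisfies (9).

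*Step 3: choosing the pulse.* In that slot, give $(j,i)$ total weight $-\log(1-\sigma_\nu)$ on a short interval at the position of the factor $E_{ij}$, leaving the persistent weights unchanged. As the interval shrinks, the transition matrix tends to the product with $E_{ij}(\sigma_\nu)$ inserted.

For a sufficiently short interval, $\zeta_{l'}\Phi(l',l)\xi_l$ therefore has opposite signs with and without the pulse. Scaling the pulse by a suitable factor in $(0,1)$ gives

$$\Phi(l',l)\xi_l\in\ker\zeta_{l'} .\tag{10}$$

*Step 4: the rate.* Put $\bar\rho=(\rho_1+\rho_2)/2$, and split a vector at time $t_\nu$ along $\mathbb R\xi_{t_\nu}\oplus\ker\zeta_{t_\nu}$. By F2, the two projections have norm at most $e^{o(t_\nu)}$.

Up to factors $e^{o(t_\nu)}$, the first component contracts at rate at least $\rho_1$ before the slot and, by (10), at rate at least $\rho_2$ after it. The second contracts at rate at least $\rho_2$ before the slot and at least $\rho_1$ after it. The slot itself has norm at most one and lies within $o(t_\nu)$ of the midpoint. Hence

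$$\|\Phi(t_{\nu+1},t_\nu)\|\le\exp\big(-\bar\rho\,(t_{\nu+1}-t_\nu)+o(t_\nu)\big).$$

Since the $t_\nu$ grow geometrically, multiplying these bounds gives $\log h(t_\nu)\le-\bar\rho\,t_\nu+o(t_\nu)$. Monotonicity of $h$ then yields $\rho(W)\ge\bar\rho/(1+\gamma)$.

This holds almost surely for all rational $\gamma>0$. Choose $\gamma$ small, and begin the pulses late enough that their total weight is at most $\delta$. $\square$

## 5 Discussions

### 5.1 Relation to Earlier Techniques

Breaking an exact cancellation by a small perturbation is the mechanism of Perron's example [9] and of Millionshchikov's rotation method [10]. Sending one Oseledets direction into another near the middle of a long window, as in (10), is the idea of Mañé developed by Bochi and Viana [11]. The positivity of the gaps along a line is the classical order preservation of birth and death chains [15], and the moves in Lemma 2 are elementary cases of pebble motion [16].

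The contribution here is to determine exactly when a graph lets a prescribed nonnegative arc alter the rate. The answer depends on the arc as well as on the persistent system. On the path $1\to2\to3$, the arc $(3,1)$ can lower the rate by any factor. The arc $(2,1)$ also feeds back into the leader, yet under A1 it never changes the rate.

### 5.2 Slowing vs. Accelerating

Some arcs that can slow agreement cannot accelerate it. Suppose there is a single center and no vanishing arc enters it. In the coordinates $z_k$ of Section 3.1, the full generator is entrywise at least the persistent generator minus $\theta(t)I$. In those coordinates,

$$\Phi(t,0)\ge e^{-\int_0^\infty\theta}\,\Phi^p(t,0)\ge0,$$

so $\rho(W)\le\rho(W^p)$.

Theorem 2 gives acceleration whenever I1 fails. We have not classified acceleration for arcs that satisfy I1 and violate I2.

## 6 Conclusions

For continuous-time evolution over a quasi-strongly connected persistent graph, the persistent weights determine the agreement rate for all arc-balanced weights exactly when every vanishing arc is inert. Inert arcs change the worst-case disagreement by a bounded factor, while any other vanishing arc can lower the rate by an arbitrary factor for suitable weights. In the random model of Section 4, vanishing arcs almost surely cannot slow agreement. A single one can accelerate it, but only by using knowledge of future weights.
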